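# An Exponential Gap between Nonnegative Rank and Hidden Markov Realization

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on sequences has a small linear latent model whenever each of its past–future co-occurrence matrices has low rank. Nisan (1991) asked whether nonnegative rank plays the same role for monotone algebraic branching programs, or equivalently for hidden Markov models (HMMs). Exact equality is known to fail, but a polynomial relation remained possible. In this paper, we rule it out. We construct explicit distributions on $n$ bits that have polynomial nonnegative rank at every time and require $2^{\Omega(n)}$ hidden states. A stretched-exponential gap persists when the allowed total variation error tends to one. For fixed rank $k$ and fixed error, we determine the worst-case number of states to be $\Theta(n^{(k-2)/2})$, whether or not the factorizations are nonnegative.

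## 1 Introduction

Many methods for learning world models factorize a matrix that records how often a past occurs together with a future. Cui et al. (2026) placed joint embedding predictive architectures (JEPAs) in this family by identifying a spectral JEPA objective with the factorization error of an action-conditioned co-occurrence matrix. Nonnegative factorizations have a special meaning: they describe a discrete variable given which the past and the future are independent. To obtain a model that can be rolled out, the factorizations at different times must also fit together.

For real factorizations, fitting them together costs nothing. Nisan (1991) proved that the smallest algebraic branching program has exactly $\operatorname{rank}M_t$ vertices in layer $t$, where $M_t$ is the co-occurrence matrix at time $t$. He observed that nonnegative ranks bound monotone programs from below, and asked whether they characterize them. Fournier et al. (2019) showed that equality can fail. To our knowledge, the quantitative question has remained open: *does small nonnegative rank at every time imply a monotone program of polynomial size?*

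In this paper, we answer this question negatively with a construction that resembles the factorization of Cui et al. We first choose unit-norm embeddings and an action-conditioned predictor, and then define the process whose co-occurrence matrices they factorize. At any single time, a small polytope converts the embedding into a discrete variable. An HMM has to make such a conversion at every step, and we show that its embedding then collapses.

We prove the following results.

- Over two letters, nonnegative rank $n^4$ is compatible with $2^{\Omega(n)}$ required states. This is optimal up to the constant in the exponent. A gap of $2^{n^{\Omega(1)}}$ holds even at total variation distance $1-o(1)$.
- For fixed $k\ge3$ and fixed error, $O(n^{(k-2)/2})$ states suffice for every process of rank $k$. Some processes of nonnegative rank $k$ need that many.
- For exact realization, the gap is already unbounded at length three and nonnegative rank three.

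## 2 Related Works

**Monotone computation and nonnegative rank.** Hrubeš and Yehudayoff (2013) separated monotone from general noncommutative computation using matrices of small rank and large nonnegative rank. That mechanism is unavailable here, since our nonnegative ranks must be small. Hromkovič et al. (2002) studied the Boolean analogue, which compares nondeterministic automata with rectangle covers. A small cover does not imply small nonnegative rank. Our processes are small perturbations of the uniform distribution, as in the $\epsilon$-sensitive setting of Hrubeš (2020). Our length-three bound uses a counting argument in the style of Rothvoß (2013).

**Hidden Markov realization and memory bounds.** Rotations give the classical examples of finite-rank processes with no exact time-homogeneous HMM (Fox and Rubin, 1968; Jaeger, 2000). We allow time-dependent kernels and approximation, so those obstructions do not apply. Our exponential example combines multi-fold Forrelation (Aaronson and Ambainis, 2015) with the polynomial construction of limited independence (Joffe, 1974). Bounding Fourier coefficients conditioned on a short message follows Gavinsky et al. (2007). Tracking conditional means given a memory state is also used for the coin problem (Braverman et al., 2020).

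## 3 Mathematical Formulations

This section defines the two measures to be compared and the family of processes that separates them. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{TV}$ for half the $\ell_1$ distance.

### 3.1 Co-occurrence Matrices

A *process* of length $n$ is a distribution $p$ on $\Sigma^n$, where $\Sigma$ is finite. Its co-occurrence matrix at time $t$ is
$$M_t(u,v)=p(uv),\qquad u\in\Sigma^t,\ v\in\Sigma^{n-t}.$$
The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. We set
$$\operatorname{rk}(p)=\max_t\operatorname{rank}M_t,\qquad \operatorname{rk}_+(p)=\max_t\operatorname{rank}_+M_t .$$

### 3.2 Hidden Markov Realization

An *HMM with $K$ states* draws $S_0\in[K]$ from some distribution. For $t=1,\dots,n$, it then draws $(a_t,S_t)\in\Sigma\times[K]$ from a kernel $q_t(\cdot\mid S_{t-1})$. Let $K_\varepsilon(p)$ be the least $K$ for which the law of $a_1\cdots a_n$ can be within total variation $\varepsilon$ of $p$.

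A *monotone algebraic branching program* of width $K$ for the noncommutative polynomial with coefficients $p$ is a representation
$$p(a_1\cdots a_n)=\alpha^\top W_1(a_1)\cdots W_n(a_n)\beta$$
with nonnegative vectors and nonnegative $K\times K$ matrices. Every HMM has this form. Conversely, put $h_n=\beta$ and $h_{t-1}=\sum_aW_t(a)h_t$. The initial law $\alpha_sh_0(s)$ and the kernels
$$q_t(a,s'\mid s)=W_t(a)_{ss'}\,h_t(s')/h_{t-1}(s)$$
generate $p$, and states with $h_t(s)=0$ are never visited. Hence $K_0(p)$ is the minimum monotone width.

### 3.3 JEPA Processes

**Encoder and predictor.** We regard letters as actions. Fix a unit vector $z_0\in\mathbb R^r$ and orthogonal matrices $R_t(a)$. The predictor is $g_t(z,a)=R_t(a)z$. The past encoder, future encoder and score are
$$z(a_1\cdots a_t)=R_t(a_t)\cdots R_1(a_1)z_0,\qquad y(a_{t+1}\cdots a_n)=R_{t+1}(a_{t+1})^\top\cdots R_n(a_n)^\top z_0,$$
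$$\Phi(w)=\langle z_0,z(w)\rangle\in[-1,1].$$
Let $\pi$ denote the uniform distribution on words of a given length. If $\mathbb E_\pi\Phi=0$ and $0<\gamma\le1$, we call $p=\pi\cdot(1+\gamma\Phi)$ a *JEPA process*. Its action-conditioned co-occurrences satisfy
$$\frac{p(uav)}{\pi(uav)}=1+\gamma\,\big\langle g_t(z(u),a),\,y(v)\big\rangle,\qquad |u|=t-1.$$
This is the factorization of Cui et al. (2026, Theorem 3.1), with a separate target encoder and one additional constant coordinate.

**Theorem 3.1 (Nonnegative Rank of JEPA Processes).** *If $\gamma\le1/\sqrt r$, then $\operatorname{rk}_+(p)\le2r$. If $\gamma\le1/r$, then $\operatorname{rk}_+(p)\le r+1$.*

## 4 Realization Bounds

We now state the bounds on the number of hidden states. All proofs are in the appendix.

### 4.1 An Exponential Gap over Two Letters

**Theorem 4.1 (Exponential Gap).** *For infinitely many $n$, there is an explicit process $p$ on $\{0,1\}^n$ such that*
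$$\operatorname{rk}_+(p)\le n^4\qquad\text{and}\qquad K_{n^{-8}}(p)>2^{n/1000}.$$

The nonnegative ranks of this process sum to $O(n^5)$, so Theorem 4.1 rules out a polynomial version of Nisan's characterization. Every binary process has $K_0\le2^{n/2}$: store the prefix during the first half and the remaining suffix during the second. The lower bound therefore has the largest possible order.

**Theorem 4.2 (Gap at Nearly Maximal Distance).** *For infinitely many $N$, there is an explicit process $p$ on $\{0,1\}^N$ with $\operatorname{rk}_+(p)\le N^{1/4}$ such that every HMM $q$ with at most $2^{N^{1/18}/1000}$ states satisfies*
$$\mathrm{TV}(p,q)\ge1-\exp(-N^{1/18}/2).$$

At every time, the past and future of this process are independent given $O(\log N)$ latent bits. Nevertheless, one sample distinguishes it from any given HMM of polynomial size.

### 4.2 The JEPA Risk of a Hidden Markov Model

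Fix an encoder and predictor as in Section 3.3, and let $q$ be any HMM. We embed its hidden states by
$$\bar z_t=\mathbb E_q[z(a_1\cdots a_t)\mid S_t].$$

**Theorem 4.3 (Bounded Risk and Absence of Collapse).** *For every HMM $q$ and every $c>0$,*
$$\mathbb E_q\sum_{t=1}^n\|g_t(\bar z_{t-1},a_t)-\bar z_t\|^2\le1,\qquad q\Big(\min_{0\le t\le n}\|\bar z_t\|\ge c\Big)\ge\mathbb E_q\Phi-c .$$

The first inequality bounds the latent prediction loss over the entire horizon. The second shows that an HMM which reproduces the correlation with $\Phi$ must sometimes keep its embedding away from zero throughout. With few states, such an embedding pays a quantization error at a constant fraction of the steps. Comparing these facts gives the next lower bound.

### 4.3 The Optimal Number of States at Fixed Rank

**Theorem 4.4 (Optimal Rate).** *Fix $k\ge3$ and $\varepsilon\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $k$ and $\varepsilon$, such that the following hold for all large $n$.*

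1. *Every process of length $n$ with $\operatorname{rk}(p)\le k$ has $K_\varepsilon(p)\le c_1n^{(k-2)/2}$.*
2. *Some process of length $n$ with $\operatorname{rk}_+(p)\le k$, over an alphabet of size polynomial in $n$, has $K_\varepsilon(p)\ge c_2n^{(k-2)/2}$.*
3. *Some binary process of length $n$ with $\operatorname{rk}_+(p)\le k$ has $K_\varepsilon(p)\ge c_2(n/\log n)^{(k-2)/2}$.*

Thus nonnegativity of the individual factorizations does not improve the worst-case rate. The exponent is that of approximating a $(k-1)$-dimensional convex body by a polytope.

### 4.4 Exact Realization with a Single Action

A process of length three is a family of matrices $M(a)=(p(x,a,y))_{x,y}$ indexed by one action. This is the one-step setting of Cui et al. (2026).

**Theorem 4.5 (Unbounded Gap at Length Three).** *For every large $N$, some process of length three over $N$ letters has $\operatorname{rk}_+(p)\le3$ and $K_0(p)=\Omega(N^{1/6})$.*

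Consequently, no function of the length and the nonnegative rank bounds $K_0$. The assumption $\varepsilon>0$ in Theorem 4.4 is necessary.

## 5 Conclusion

Nonnegative factorizations at separate times need not combine into a small HMM. We obtained an exponential gap in Nisan's problem, showed that a gap survives very coarse approximation, and determined the rate at fixed rank. We have not determined the optimal dependence on $\varepsilon$, or whether the logarithm in Theorem 4.4 is necessary over two letters.

## A Appendix

### A.1 Auxiliary Results

We use two published facts.

**Polytope approximation** (Bronshtein and Ivanov, 1975; see also Dudley, 1974). For $0<\eta\le1$, every compact convex subset of the unit ball of $\mathbb R^r$ contains a polytope with at most $C_r\eta^{-(r-1)/2}$ vertices at Hausdorff distance at most $\eta$.

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $m$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(Cm\Delta)^D$ patterns in $\{-,0,+\}^m$, where $C$ is absolute.

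**Lemma A.1 (Repetition).** *Let $p^{\otimes m}$ be the concatenation of $m$ independent copies of $p$. Then $\operatorname{rk}_+(p^{\otimes m})\le\operatorname{rk}_+(p)$. If $K<K_\varepsilon(p)$, every $K$-state HMM $q$ has $\mathrm{TV}(p^{\otimes m},q)\ge1-e^{-m\varepsilon^2/2}$.*

*Proof.* Each co-occurrence matrix of $p^{\otimes m}$ is the tensor product of one of $p$ with a nonnegative rank-one matrix. This proves the first claim.

Let $\eta=1-\mathrm{TV}(p^{\otimes m},q)$, which we may assume positive, and let $\nu=\min(p^{\otimes m},q)/\eta$. Extend $\nu$ to hidden paths using their conditional law under $q$ given the word. Then $\mathrm{KL}(\nu\|p^{\otimes m})\le\ln(1/\eta)$ on words, and $\mathrm{KL}(\nu\|q)\le\ln(1/\eta)$ on words and paths jointly.

Let $\nu_i$ be the law of the $i$th subword. Let $q^{(i)}$ be the HMM that uses the kernels of $q$ on that stretch, started from the $\nu$-law of the entering state. The chain rule, joint convexity and data processing give
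$$\sum_i\mathrm{KL}(\nu_i\|p)\le\ln(1/\eta),\qquad\sum_i\mathrm{KL}(\nu_i\|q^{(i)})\le\ln(1/\eta).$$
Since $q^{(i)}$ has $K$ states, the triangle inequality and Pinsker's inequality yield
$$\varepsilon^2\le2\,\mathrm{TV}(\nu_i,p)^2+2\,\mathrm{TV}(\nu_i,q^{(i)})^2\le\mathrm{KL}(\nu_i\|p)+\mathrm{KL}(\nu_i\|q^{(i)}).$$
Summing over $i$ gives $m\varepsilon^2\le2\ln(1/\eta)$. ∎

**Lemma A.2 (A Small Set of Actions).** *Let $r\ge2$ and $\kappa=(r-1)/2$. There is a constant $C=C(r)$ with the following property. For each $\theta\ge1$, there are $\ell\le C\ln(2\theta)$ and $U_1,\dots,U_\ell\in O(r)$ such that $R(a)=U_\ell^{a(\ell)}\cdots U_1^{a(1)}$, with $a$ uniform in $\{0,1\}^\ell$, satisfies*
$$\mathbb E R(a)=0,\qquad\mathbb E\langle R(a)v,v'\rangle^2\ge\frac1{2r},\qquad\mathbb E\,e^{-\theta\|R(a)v-v'\|^2}\le C\theta^{-\kappa}$$
*for all unit vectors $v,v'$.*

*Proof.* For Haar-distributed $R$, the second expectation is $1/r$. The third is $O_r(\theta^{-\kappa})$, because a spherical cap of radius $\delta$ has measure $O_r(\delta^{r-1})$.

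Draw $U_1,\dots,U_{\ell-1}$ independently from Haar measure, and consider their $L=2^{\ell-1}$ ordered subset products. Each nonempty product is Haar distributed. Distinct products are pairwise independent: some $U_i$ occurs in exactly one of them, and that product is Haar distributed given all the other matrices.

Both test functions take values in $[0,1]$ and are $4\theta$-Lipschitz in each of $v$ and $v'$. Put $\eta=\theta^{-\kappa}/(6r)$ and take $L\ge1/\eta$. For fixed $v,v'$, Chebyshev's inequality shows that each average over the products is within $2\eta$ of its Haar value, except with probability $1/(L\eta^2)$.

The sphere has an $\eta/(8\theta)$-net of size $(2\theta)^{O_r(1)}$. By a union bound, for some $L=(2\theta)^{O_r(1)}$ there is a choice of matrices with error at most $3\eta$ for all $v,v'$. This gives both inequalities. Finally, set $U_\ell=-I$. This makes the mean zero and preserves the inequalities. ∎

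### A.2 Proofs

**Proof of Theorem 3.1.** Suppose the convex hull of unit vectors $b_1,\dots,b_k$ contains the centered ball of radius $\gamma$. Write $\gamma z(u)=\sum_i\lambda_i(u)b_i$ as a convex combination. Then
$$M_t(u,v)=\sum_{i=1}^k\big[\pi(u)\lambda_i(u)\big]\big[\pi(v)(1+\langle b_i,y(v)\rangle)\big],$$
and all factors are nonnegative. The $2r$ signed coordinate vectors give inradius $1/\sqrt r$. The $r+1$ vertices of a regular simplex give inradius $1/r$. ∎

**Proof of Theorem 4.1.**

*Construction.* Let $d$ be a large power of two, and set
$$r=d^4,\qquad b=d\log_2r,\qquad n=26b.$$
Identify $x\in\{0,1\}^b$, linearly over $\mathbb F_2$, with a polynomial $P_x$ of degree less than $d$ over $\mathbb F_r$. Using the field trace to $\mathbb F_2$, define
$$\chi(x)=\big((-1)^{\operatorname{Tr}P_x(i)}\big)_{i\in\mathbb F_r},\qquad D(x)=\operatorname{diag}\chi(x).$$
For uniform $x$, polynomial interpolation shows that the coordinates of $\chi(x)$ are $d$-wise independent uniform signs. Comparison with Gaussian moments gives, for every unit vector $v$,
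$$\mathbb E_\pi\langle v,\chi(x)\rangle^d\le(d-1)!!\le d^{d/2}.\tag{1}$$

Let $H$ be the orthogonal Walsh–Hadamard matrix, whose entries are $\pm r^{-1/2}$, and let $z_0=r^{-1/2}(1,\dots,1)^\top$. Split a word into blocks $x_1,\dots,x_{26}$ of $b$ bits, and set
$$\Phi=z_0^\top D(x_{26})HD(x_{25})H\cdots HD(x_1)z_0,\qquad p=\pi\cdot(1+r^{-1/2}\Phi).$$
Each coordinate of $\chi$ is a parity. Hence $D(x)$ is a product of $b$ orthogonal matrices, each depending on one bit. Averaging $\Phi$ over any one block gives zero. Thus $p$ is a binary JEPA process, and each of its blocks is uniform. Theorem 3.1 gives $\operatorname{rk}_+(p)\le2r\le n^4$.

Given the first 25 blocks, $\Phi=r^{-1/2}\langle\chi(x_{26}),v\rangle$ for a unit vector $v$. Therefore $\mathbb E_\pi\Phi^2=1/r$ and $\mathbb E_p\Phi=r^{-3/2}$.

Suppose that an HMM $q$ has $K\le2^{b/32}/r$ states and $\mathrm{TV}(p,q)\le r^{-2}$. Then
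$$\mathbb E_q\Phi\ge r^{-3/2}-2r^{-2}.\tag{2}$$

*Conditional means are short.* Let $\sigma_j=(S_{(j-1)b},S_{jb})$, let $\mu_j=\mathbb E_q[\chi(x_j)\mid\sigma_j]$, and put $\lambda=r^{3/16}$. Fix $j$. Call a value $\sigma$ of $\sigma_j$ *large* if $\|\mu_j(\sigma)\|>2\lambda$, and let $v_\sigma$ be the unit vector in the direction of $\mu_j(\sigma)$.

Given a large $\sigma$, the variable $\langle v_\sigma,\chi(x_j)\rangle$ has mean greater than $2\lambda$ and is at most $\sqrt r$. It therefore exceeds $\lambda$ with conditional probability at least $\lambda/\sqrt r=r^{-5/16}$.

Let $E_j$ be the set of blocks $x$ with $\langle v_\sigma,\chi(x)\rangle>\lambda$ for some large $\sigma$. By (1) and a union bound,
$$\pi(E_j)\le K^2(\sqrt d/\lambda)^d=K^22^{-b/16}\le r^{-2}.$$
Since $x_j$ is uniform under $p$, we have $q(x_j\in E_j)\le2r^{-2}$. It follows that
$$q(\|\mu_j\|>2\lambda)\le r^{5/16}\cdot2r^{-2}=2r^{-27/16}.\tag{3}$$

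*Short means lose the signal.* Given $S_0,S_b,\dots,S_{26b}$, the blocks are independent, and the law of $x_j$ depends only on $\sigma_j$. The conditional expectation of $\Phi$ is therefore
$$z_0^\top\operatorname{diag}(\mu_{26})H\cdots H\operatorname{diag}(\mu_1)z_0 .$$
Group the diagonal factors into 13 consecutive pairs. Bounding the operator norm by the Frobenius norm gives
$$\|\operatorname{diag}(\mu_{2i})H\operatorname{diag}(\mu_{2i-1})\|\le\|\mu_{2i}\|\,\|\mu_{2i-1}\|/\sqrt r .$$
If no $\sigma_j$ is large, each of these norms is at most $4r^{-1/8}$. Using (3) and $|\Phi|\le1$, we obtain
$$\mathbb E_q\Phi\le4^{13}r^{-13/8}+52\,r^{-27/16}=o(r^{-3/2}).$$
This contradicts (2) for large $d$. Finally, $r^{-2}\ge n^{-8}$, and $2^{b/32}/r=2^{n/832}/r\ge2^{n/1000}$ for large $d$. ∎

**Proof of Theorem 4.2.** Apply Lemma A.1 to the process of Theorem 4.1, with $\varepsilon=n^{-8}$ and $m=n^{17}$. The resulting length is $N=n^{18}$, and $m\varepsilon^2=n$. ∎

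**Proof of Theorem 4.3.** Let $\mathcal F_t$ be generated by $S_t,a_{t+1},S_{t+1},\dots,a_n,S_n$. These $\sigma$-fields grow as $t$ decreases. The Markov property gives
$$X_t:=\mathbb E_q[z(a_1\cdots a_n)\mid\mathcal F_t]=R_n(a_n)\cdots R_{t+1}(a_{t+1})\bar z_t .$$
Thus $X_n,X_{n-1},\dots,X_0$ is a martingale in the unit ball. Since the matrices are orthogonal,
$$\|X_t\|=\|\bar z_t\|,\qquad\|X_{t-1}-X_t\|=\|g_t(\bar z_{t-1},a_t)-\bar z_t\|.$$
Orthogonality of martingale increments proves the first inequality.

Let $\tau$ be the largest $t$ with $\|X_t\|<c$, and let $\tau=0$ if there is none. This is a stopping time in the reversed order. Optional stopping gives
$$\mathbb E_q\Phi=\mathbb E_q\langle z_0,X_\tau\rangle\le c+q\big(\min_t\|\bar z_t\|\ge c\big).\qquad∎$$

**Proof of Theorem 4.4.** Put $r=k-1$ and $\kappa=(k-2)/2$.

*Upper bound.* Let $\mathcal C_t$ be the convex hull of the conditional laws $p(\cdot\mid u)$ of the suffix, over $u\in\Sigma^t$ of positive probability. These laws span at most $k$ dimensions and have total mass one. Hence $\mathcal C_t$ has affine dimension at most $r$. Conditioning a member of $\mathcal C_{t-1}$ on its first letter gives a member of $\mathcal C_t$.

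By John's theorem, the total variation norm on the direction space of $\mathcal C_t$ is within a factor $\sqrt r$ of a Euclidean norm. Polytope approximation therefore gives a set $V_t\subseteq\mathcal C_t$ of size $O_k((n/\varepsilon)^\kappa)$ whose convex hull is within total variation $\varepsilon/n$ of every member of $\mathcal C_t$. Both $V_0=\{p\}$ and $V_n$ are singletons.

Use $V_t$ as the states at time $t$. In state $\nu\in V_{t-1}$, emit $a$ according to the first-letter law of $\nu$. Approximate $\nu(\cdot\mid a)$ by a convex combination of $V_t$, and draw the next state from its coefficients. By backward induction, the law generated from $\nu\in V_t$ is within $(n-t)\varepsilon/n$ of $\nu$. Taking $t=0$ proves part 1.

*Lower bound at one fixed error.* Let $c=1/(16r^2)$ and $\theta=c^3n$. Take $R(a)$ and $C$ from Lemma A.2. Form the JEPA process $p$ over $\Sigma=\{0,1\}^\ell$ with $R_t=R$ and $\gamma=1/r$. Theorem 3.1 gives $\operatorname{rk}_+(p)\le k$. Conditioning on all but the last letter gives
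$$\mathbb E_p\Phi=r^{-1}\mathbb E_\pi\Phi^2\ge1/(2r^2)=8c .$$

Suppose $q$ has $K\le\theta^\kappa/(4C)$ states and $\mathrm{TV}(p,q)\le c$. Then $\mathbb E_q\Phi\ge6c$. By Theorem 4.3, the event $G=\{\min_t\|\bar z_t\|\ge c\}$ has $q(G)\ge5c$.

Let $v_t(s)$ be the unit direction of $\bar z_t$ when $S_t=s$, chosen arbitrarily where it is undefined, and let $v_0\equiv z_0$. For a word $w=a_1\cdots a_n$, define
$$Z(w)=\sum_{s_1,\dots,s_n\in[K]}\exp\Big(-\theta\sum_{t=1}^n\|R(a_t)v_{t-1}(s_{t-1})-v_t(s_t)\|^2\Big).$$
The letters are independent under $\pi$, so Lemma A.2 gives $\mathbb E_\pi Z\le(KC\theta^{-\kappa})^n\le4^{-n}$. Since $p\le2\pi$, Markov's inequality yields, for large $n$,
$$q(Z>e^{-n})\le2(e/4)^n+c\le2c .$$

When $Z\le e^{-n}$, the sum of squared distances is at least $n/\theta=c^{-3}$ for every state sequence, including the one drawn by $q$. For nonzero vectors,
$$\|x-y\|^2\ge\|x\|\,\|y\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2 .$$
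Hence the total prediction loss is at least $c^2\cdot c^{-3}=1/c$ on $G\cap\{Z\le e^{-n}\}$. This event has probability at least $3c$, so the expected loss is at least $3$. That contradicts Theorem 4.3, and therefore
$$K_c(p)>c^{3\kappa}n^\kappa/(4C).$$

*Arbitrary error.* Choose a constant $m$ with $1-e^{-mc^2/2}>\varepsilon$. Apply Lemma A.1 to the construction of length $\lfloor n/m\rfloor$, and pad with a fixed letter. The alphabet has size $2^\ell=n^{O_k(1)}$. This proves part 2.

*Two letters.* Write each letter as its $\ell=O_k(\log n)$ bits. The product form of $R(a)$ makes each copy a binary JEPA process in the same dimension. Thus $\operatorname{rk}_+\le k$ also holds at cuts inside a letter. An HMM for the bits gives an HMM for the letters with the same number of states. Using $\Theta_k(n/\log n)$ letters and padding proves part 3. ∎

**Proof of Theorem 4.5.** Put $\phi(j)=5^j+5^{-j}$, so that $\phi(j)>5$ for every integer $j\ne0$. For a nonempty proper subset $I\subset[N]$, define
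$$p_I(x,a,y)\propto\mathbf 1\{x\in I,\ a\notin I,\ y\in I\}\,\big(\phi(x-a)+\phi(y-a)-5\big).$$
On the support, the last factor equals
$$5^x\cdot5^{-a}+5^{-x}\cdot5^a+1\cdot\big(\phi(y-a)-5\big).$$
This gives a nonnegative factorization of size three at the first cut. The second cut is symmetric, so $\operatorname{rk}_+(p_I)\le3$.

Suppose $K_0(p_I)\le K$ for every $I$, and put $L=K^2$. Expand $p_I$ over the pair $(S_1,S_2)$, set $y=x$, and rescale. We obtain vectors $u(x),v(a)\in\mathbb R_{\ge0}^L$ with
$$\langle u(x),v(a)\rangle=\phi(x-a)-5/2\qquad(x\in I,\ a\notin I).$$
For any $x\in[N]$, consider the following system in the unknown $u$:
$$u\ge0,\qquad\langle u,v(a)\rangle=5^x5^{-a}+5^{-x}5^a-5/2\quad\text{for all }a\notin I.\tag{4}$$
It is feasible if $x\in I$. If $x\notin I$, the equation for $a=x$ has right side $-1/2$, so the system is infeasible.

The coefficient vectors $(v(a),5^{-a},5^a,-5/2)$ lie in $\mathbb R^{L+3}$. Keeping a spanning subset gives an equivalent system for every $x$. After padding with zero rows, $I$ is therefore determined by a real $(L+3)\times(L+3)$ matrix.

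A system $Wu=w$, $u\ge0$ is feasible exactly when $w$ is a nonnegative combination of linearly independent columns of $W$. By Cramer's rule, this is determined by the signs of the minors of $[W\ w]$. For each $x$, the reduced system has at most $2^{2L+4}$ minors. Each is a polynomial of degree at most $L+1$ in the $(L+3)^2$ matrix entries. The sign-pattern bound gives
$$2^N-2\le\big(CN2^{2L+4}(L+1)\big)^{(L+3)^2}.$$
Thus $N=O(L^3+L^2\log N)$. It follows that $L=\Omega(N^{1/3})$ and $K=\Omega(N^{1/6})$. ∎
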